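# Nearly optimum symmetric proposals for Monte-Carlo sampling using Markov chains

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Peskun (1973) found the best acceptance rule for a given proposal matrix $Q$. Here the rule is fixed and the best symmetric $Q$, the kind used by Metropolis *et al.* (1953), is sought. The target is a positive distribution on a finite set or a bounded density in Euclidean space. The least asymptotic variance is shown to lie between $2K$ and $(4.14\ldots)K$, where $K$ is an explicit quadratic form in the integrand, apart from terms which are negligible when $K$ is large compared with the variance under independent sampling. Both constants are best possible. The upper bound comes from a one-parameter family of proposals which depend on the target only through the order of the states. For log-concave densities, and apart from such terms, the upper bound is the exact optimum, and the corresponding optimum for Barker's rule is only 9.9% greater.

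*Some key words:* Asymptotic variance; Barker's method; Metropolis method; Slice sampling; Symmetric proposal.

## 1. INTRODUCTION

Let $\pi$ be a positive distribution on the states $0,\ldots,S$, numbered so that $\pi_0\geqslant\cdots\geqslant\pi_S$, and let $I=\sum f(i)\pi_i$ be estimated by $\hat I=\sum_{t=1}^N f\{X(t)\}/N$. Metropolis *et al.* (1953) generate $X(t)$ from a symmetric transition matrix $Q=\{q_{ij}\}$ in two steps:

(i) given $X(t)=i$, a candidate $j$ is drawn with probability $q_{ij}$;

(ii) the chain moves to $j$ with probability $\min(1,\pi_j/\pi_i)$, and otherwise stays at $i$.

Barker (1965) uses $\pi_j/(\pi_i+\pi_j)$ in step (ii). We write $v(f,Q)=\lim N\operatorname{var}(\hat I)$ for the Metropolis method, and $\sigma^2=\operatorname{var}_\pi f$ for the corresponding quantity under independent sampling.

Peskun (1973) proved that, for any given $Q$, the Metropolis rule is the best of the rules of Hastings (1970) for all $f$ at once. He also showed that, for $S>1$, no symmetric $Q$ makes Barker's method as precise as independent sampling for all $f$. These results suggest a question about the other ingredient. How precise can the two original methods be made by the choice of a symmetric $Q$, and can one $Q$ serve for all $f$, as one acceptance rule does?

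The answer is expressed through

$$K=\sum_{m=1}^{S}\frac1m\Big(\frac1{\pi_m}-\frac1{\pi_{m-1}}\Big)\Big[\sum_{i<m}\pi_i\{f(i)-I\}\Big]^2,\qquad \kappa=\max_{r>0}\frac{r^2}{1+e^r}=0.4828\ldots. \tag{1}$$

We prove that, with the infimum taken over symmetric $Q$,

$$2K-\sigma^2\ \leqslant\ \inf_Q v(f,Q)\ \leqslant\ 2\{(K/\kappa)^{1/2}+8\sigma\}^2-\sigma^2, \tag{2}$$

and that neither coefficient of $K$ can be improved. The upper bound is obtained with proposals which use only the order of the states and one mixing weight. Moreover, the single symmetric matrix with

$$q^*_{ij}=\tfrac12\{(i+1)^{3/2}-i^{3/2}\}\{j^{-1/2}-(j+1)^{-1/2}\}\quad(i<j) \tag{3}$$

minimizes $v+\sigma^2$ over symmetric $Q$ to within a factor $32/3$, for every $f$ and every $\pi$ with the given order.

These results extend to bounded densities on $\mathbb R^d$. For log-concave densities we show that the upper bound in (2) is the true value to leading order as $K/\sigma^2\to\infty$, uniformly in $d$. We also obtain the corresponding result for Barker's method.

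The closest earlier results are one-sided. Caracciolo, Pelissetto & Sokal (1994) bounded the autocorrelation time of $\log\pi$ from below by a multiple of its variance, whatever the symmetric proposal; Lemma 2·2·1 develops their argument. Mira & Tierney (2002), Rudolf & Ullrich (2018) and Power *et al.* (2024) showed that the simple slice sampler dominates Metropolis chains with, respectively, independent, lazy rotation-invariant and positive semi-definite proposals. For a general symmetric proposal that comparison loses a factor 2. We replace the factor by an additive term and prove a converse with the best constant.

Optimization of the proposal has been studied within families of random walks, for example by Roberts, Gelman & Gilks (1997) and Agrawal *et al.* (2023). Zhang & Spall (2025) find two-point increments optimal for a lag-one criterion in one dimension. Frigessi, Hwang & Younes (1992) minimize the worst-case variance over all reversible chains, with no symmetry constraint.

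## 2. THE SYMMETRIC PROPOSAL $Q$

### 2·1. *The asymptotic variance and the ranking of the states*

We treat the finite and continuous cases together. Let $E$ be a Borel subset of $\mathbb R^d$, let $\nu$ be Lebesgue measure, put $M=\nu(E)\leqslant\infty$, and let $\pi$ be a bounded positive density on $E$. A Markov kernel $Q$ on $E$ is *symmetric* if the measure $\nu(dx)Q(x,dy)$ is symmetric. Symmetric proposals on all of $\mathbb R^d$ are included by replacing candidates outside $E$ with the current state. Chains start from $\pi$. Unmarked norms and inner products are those of $L^2(\pi)$, and $f\in L^2(\pi)$ is nonconstant and centred, so that $I=0$ and $\|f\|=\sigma$.

We use the following standard fact (Kipnis & Varadhan, 1986; Sherlock, 2018). For a reversible kernel $P$ with Dirichlet form $\mathcal E(g)=\langle g,g-Pg\rangle$, the quantity $W=\frac12(v+\sigma^2)$ is the least constant such that

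$$\langle f,g\rangle^2\leqslant W\,\mathcal E(g)\quad\text{for all } g\in L^2(\pi), \tag{4}$$

and is infinite if there is no such constant. By continuity it suffices to check bounded $g$. For the Metropolis method we write $W(f,Q)$, and the form is

$$\mathcal E_Q(g)=\tfrac12\iint\min\{\pi(x),\pi(y)\}\{g(x)-g(y)\}^2\,\nu(dx)Q(x,dy).$$

To recover the finite case, identify state $i$ with the cell $(i,i+1]$ of $E=(0,S+1]$. A symmetric matrix defines a symmetric kernel, uniform within cells, with the same $v$. Conversely, a symmetric kernel defines the symmetric matrix $q_{ij}=\int_i^{i+1}Q(x,(j,j+1])\,dx$. The form of this matrix is the restriction of $\mathcal E_Q$ to step functions, so by (4) its $W$ is no larger. Thus our lower and upper bounds both pass to matrices. The same argument applies to Barker's method.

DEFINITION 2·1·1. *Let $H=-\log\pi$, $V(h)=\nu(H\leqslant h)$, $\omega(h)=e^{-h}V(h)$ and $F(h)=\int_{H\leqslant h}f\pi\,d\nu$. With $0/0=0$, put*

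$$K=\int_{-\infty}^{\infty}\frac{F(h)^2}{\omega(h)}\,dh .$$

In the finite case this is (1). The function $\omega$ is the density of $T=H(X)+\xi$, where $X\sim\pi$ and $\xi$ is an independent unit exponential variable. We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. The *simple slice sampler* moves from $X$ to a uniform point of $\{H\leqslant T\}$; its analysis through $V$ goes back to Roberts & Rosenthal (1999).

DEFINITION 2·1·2. *A ranking for $\pi$ is a measurable function $\rho$ on $E$ such that $\nu(\rho\leqslant r)=r$ for $0<r<M$, and $\pi=p(\rho)$ almost everywhere for some nonincreasing $p$. We denote by $\nu_r$ the conditional distribution of $\nu$ given $\rho=r$, so that $\nu=\int_0^M\nu_r\,dr$.*

One ranking is

$$\rho(x)=\nu\{\pi>\pi(x)\}+\nu\{y:\pi(y)=\pi(x),\ y_1\leqslant x_1\},$$

the enclosed-volume coordinate used by Skilling (2006). In the finite case $\rho(x)=x$. A ranking for $\pi$ is also a ranking for every density proportional to a positive power of $\pi$.

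Define

$$\bar g(r)=r^{-1}\int_{\rho\leqslant r}g\,d\nu,\qquad Dg=g-\bar g(\rho),\qquad \tilde f=D(\pi f)/\pi .$$

THEOREM 2·1·1. *For bounded $g$, the Dirichlet form of the simple slice sampler is $\|Dg\|^2$. Its asymptotic variance is $\sigma^2+2K$. Moreover $\|\tilde f\|^2=\sigma^2+K$ and, if $K<\infty$ and $g$ is bounded,*

$$\langle f,g\rangle=\langle\tilde f,Dg\rangle. \tag{5}$$

*Proof.* If $g$ is square integrable on $\{\rho\leqslant m\}$, we have the continuous form of Helmert's identity,

$$\int_{\rho\leqslant m}(Dg)^2d\nu=\int_{\rho\leqslant m}g^2d\nu-m\bar g(m)^2. \tag{6}$$

Indeed, the right side is locally absolutely continuous in $m$, tends to zero with $m$, and has derivative $\int\{g-\bar g(m)\}^2d\nu_m$.

Up to a null set, $\{H\leqslant h\}=\{\rho\leqslant V(h)\}$. By (6), the form of the slice sampler is therefore

$$\int e^{-h}\int_{H\leqslant h}[g-\bar g\{V(h)\}]^2d\nu\,dh=\int e^{-h}\int_{H\leqslant h}(Dg)^2d\nu\,dh=\|Dg\|^2. \tag{7}$$

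The function $k=\pi f$ lies in $L^1(\nu)\cap L^2(\nu)$ and has integral zero, so $m\bar k(m)\to0$ as $m\to M$. Subtracting (6) for $k$ from its limit gives

$$\int_{\rho>m}(Dk)^2d\nu=\int_{\rho>m}k^2d\nu+m\bar k(m)^2,$$

where the last term is zero for $m=0$. Put $m=V(h)$, multiply by $e^h$ and integrate over $h$. The result is $\|\tilde f\|^2=\sigma^2+K$.

Polarizing (6) between $k$ and $g$ and letting $m\to M$ gives (5). Hence $W\leqslant\|\tilde f\|^2$ for the slice sampler.

For the reverse inequality, let $b$ be bounded and vanish unless $\rho$ lies in a compact subinterval of $(0,M)$. Then $g=b+\int_0^\rho r^{-1}(\int b\,d\nu_r)\,dr$ is bounded and $Dg=b$. For this $g$ the derivation of (5) is valid even if $K=\infty$. The supremum of $\langle\tilde f,b\rangle^2/\|b\|^2$ over such $b$ is $\|\tilde f\|^2$, so $W=\sigma^2+K$. ∎

### 2·2. *Lower bounds for every symmetric proposal*

Fix a symmetric $Q$. Write $a=H(x)$ and $b=H(y)$, and let $\mu$ be the restriction of $\nu(dx)Q(x,dy)$ to $\{a<b\}$. By symmetry, for $\phi\geqslant0$ and $g=\Gamma(H)$,

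$$\int\{\phi(x)+\phi(y)\}\,d\mu\leqslant\int\phi\,d\nu,\qquad \mathcal E_Q(g)=\int e^{-b}\{\Gamma(b)-\Gamma(a)\}^2d\mu. \tag{8}$$

For a function $\gamma$ put $R_\gamma(a)=\int_a^\infty\gamma(h)^2e^{-h}dh$. The Cauchy–Schwarz inequality and Fubini's theorem give

$$e^{-b}\Big(\int_a^b\gamma\Big)^2\leqslant R_\gamma(a),\qquad \int R_\gamma(H)\,d\nu=\|\gamma\|_\omega^2. \tag{9}$$

THEOREM 2·2·1. *For every symmetric $Q$,*

$$W(f,Q)\geqslant\max\{K,\ \tfrac12(\sigma^2+K)\}.$$

*Proof.* Let $\gamma$ be bounded with compact support, and let $g=\Gamma(H)$ with $\Gamma'=\gamma$. Then $\langle f,g\rangle=-\int\gamma F$, while (8) and (9) give $\mathcal E_Q(g)\leqslant\int\gamma^2\omega$. Taking the supremum over $\gamma$ in (4), we obtain $W\geqslant K$.

For the second bound we use the known comparison of forms mentioned in §1. Write $\min\{\pi(x),\pi(y)\}=\int e^{-h}1(a\leqslant h,\ b\leqslant h)\,dh$. For each $h$, use

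$$\{g(x)-g(y)\}^2\leqslant2\{g(x)-c\}^2+2\{g(y)-c\}^2,\qquad c=\bar g\{V(h)\}.$$

By (7), $\mathcal E_Q(g)\leqslant2\|Dg\|^2$, and Theorem 2·1·1 completes the proof. ∎

Thus no symmetric proposal improves on the asymptotic variance of the slice sampler by more than $2\sigma^2$. The theorem also holds for every other Hastings rule, since its Dirichlet form is no larger.

The estimate $\mathcal E_Q(g)\leqslant\|\gamma\|_\omega^2$ can be improved when $\gamma$ varies slowly.

LEMMA 2·2·1. *Suppose $H\in L^2(\pi)$. Let $\gamma$ be absolutely continuous, with $\gamma'=0$ outside a bounded interval, and let $g=\Gamma(H)$ with $\Gamma'=\gamma$. Then $\langle f,g\rangle=-\int\gamma F$ and, for every symmetric $Q$,*

$$\mathcal E_Q(g)^{1/2}\leqslant\kappa^{1/2}\|\gamma\|_\omega+(2\kappa^{1/2}+2^{1/2})\|\gamma'\|_\omega .$$

*In particular, $\mathcal E_Q(H)\leqslant\kappa$.*

*Proof.* The first assertion follows from Fubini's theorem, since $\gamma$ is bounded and $H$ is bounded below. Next,

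$$\Gamma(b)-\Gamma(a)=(b-a)\gamma(a)+\int_a^b(b-h)\gamma'(h)\,dh .$$

Write $R=R_{\gamma'}(a)$. Since $\int_0^\infty t^2e^{-t}dt=2$, the square of the last integral is at most $2e^bR$. By the definition of $\kappa$,

$$e^{-b}(b-a)^2\leqslant\kappa(e^{-a}+e^{-b}), \tag{10}$$

and by (9), $e^{-b}\{\gamma(b)-\gamma(a)\}^2\leqslant R$. Together these give

$$e^{-b/2}|\Gamma(b)-\Gamma(a)|\leqslant\kappa^{1/2}\{e^{-a}\gamma(a)^2+e^{-b}\gamma(b)^2\}^{1/2}+(\kappa^{1/2}+2^{1/2})R^{1/2}.$$

Taking norms in $L^2(\mu)$ and using (8) and (9), we find

$$\mathcal E_Q(g)^{1/2}\leqslant\kappa^{1/2}\|\gamma(H)\|+(\kappa^{1/2}+2^{1/2})\|\gamma'\|_\omega .$$

Finally, integration by parts shows that $\gamma(H)$ is the conditional expectation of $\gamma(T)-\gamma'(T)$ given $X$. Hence $\|\gamma(H)\|\leqslant\|\gamma\|_\omega+\|\gamma'\|_\omega$. ∎

### 2·3. *Proposals which depend only on the ranking*

The maximum in (1) is attained only at the root $\ell=2.21771\ldots$ of $\ell=2(1+e^{-\ell})$. Put $\theta=1/(1+e^\ell)$, so that $\kappa=\theta\ell^2$.

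DEFINITION 2·3·1. *The proposal $Q^*$ has density*

$$q^*(x,y)=\tfrac38\min\{\rho(x),\rho(y)\}^{1/2}\max\{\rho(x),\rho(y)\}^{-3/2},$$

*any remaining probability being placed at $x$. The proposal $Q^\dagger$ sets $r=e^{-\ell}\rho(x)$ with probability $\theta$, and $r=e^{\ell}\rho(x)$ otherwise; it then draws from $\nu_r$ if $r<M$, and returns $x$ if not. For $0<\epsilon<1$, put $Q_\epsilon=(1-\epsilon)Q^\dagger+\epsilon Q^*$.*

The total mass of $q^*(x,\cdot)$ is at most $\frac38(\frac23+2)=1$, and in the finite case $Q^*$ gives the matrix (3). In the coordinate $u=\log\rho$, the measure $\nu$ becomes $e^u du$. Thus $Q^\dagger$ is symmetric, because $\theta e^u=(1-\theta)e^{u-\ell}$.

THEOREM 2·3·1. *For every $\pi$ with ranking $\rho$, every $f$ and every symmetric $Q$,*

$$W(f,Q^*)\leqslant\tfrac{16}3(\sigma^2+K)\leqslant\tfrac{32}3W(f,Q).$$

*Proof.* Let $g$ be bounded and let $r=\rho(y)$. Since $Dg(y)=r^{-1}\int_{\rho(x)<r}\{g(y)-g(x)\}\nu(dx)$, we have

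$$Dg(y)^2\leqslant\frac1{r^2}\int_{\rho(x)<r}\frac{\nu(dx)}{q^*(x,y)}\int_{\rho(x)<r}q^*(x,y)\{g(y)-g(x)\}^2\nu(dx).$$

The first integral equals $16r^2/3$. In the second, $\pi(y)=\min\{\pi(x),\pi(y)\}$. Integration against $\pi(y)\nu(dy)$ therefore gives

$$\|Dg\|^2\leqslant\tfrac{16}3\mathcal E_{Q^*}(g). \tag{11}$$

The result now follows from (4) and Theorems 2·1·1 and 2·2·1. ∎

When $K/\sigma^2$ is large, it is better to use $Q^\dagger$ most of the time.

THEOREM 2·3·2. *For every $\pi$ with ranking $\rho$, every $f$ and every $0<\epsilon<1$,*

$$W(f,Q_\epsilon)\leqslant\frac{(K^{1/2}+2\sigma)^2}{\kappa(1-\epsilon)}+\frac{64\sigma^2}{3\epsilon}. \tag{12}$$

*Consequently $\inf_\epsilon W(f,Q_\epsilon)^{1/2}\leqslant(K/\kappa)^{1/2}+8\sigma$.*

*Proof.* We may assume $K<\infty$. For $u<\log M$ put

$$w(u)=e^up(e^u),\qquad\Phi(u)=\int_{\rho\leqslant e^u}f\pi\,d\nu,$$

and put $\Phi=0$ for $u\geqslant\log M$. Then $w$ is the density of $\log\rho$ under $\pi$, and $\Phi$ is absolutely continuous. Integrals in $u$ will be over $u<\log M$, and we write $[\psi]^2=\int\psi^2/w\,du$.

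The function $f-\tilde f$ is $\Phi/w$ evaluated at $\log\rho$, and $\Phi'/w$ is the conditional mean of $f$ given $\log\rho$. Hence

$$[\Phi]\leqslant\sigma+(\sigma^2+K)^{1/2}\leqslant K^{1/2}+2\sigma,\qquad[\Phi']\leqslant\sigma .$$

In particular, $\Phi$ and $\Phi'$ are integrable. Since $p$ is nonincreasing, $w(u+s)\leqslant e^sw(u)$ for $s\geqslant0$, and so

$$[\Phi'(\cdot+s)]\leqslant e^{s/2}\sigma. \tag{13}$$

Let $g$ be bounded, and put $G(u)=\int g\,d\nu_{e^u}$ and $\beta(u)=G(u)-\bar g(e^u)$. Then $\int\beta^2w\leqslant\|Dg\|^2$, and (5) reads

$$\langle f,g\rangle=\langle f,Dg\rangle-\int\Phi\beta\,du .$$

The derivative of $\bar g(e^u)$ is $\beta(u)$. The difference $\nabla G(u)=G(u)-G(u-\ell)$ therefore satisfies

$$\nabla G(u)=\int_0^\ell\beta(u-s)\,ds+\beta(u)-\beta(u-\ell).$$

Multiply by $\Phi$, integrate, and transfer the shifts to $\Phi$. This gives

$$\int\Phi\,\nabla G\,du=\ell\int\Phi\beta\,du+\int\beta(u)\int_0^\ell(\ell-1-s)\Phi'(u+s)\,ds\,du .$$

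Eliminating $\int\Phi\beta$ and using (13), we obtain

$$|\langle f,g\rangle|\leqslant\ell^{-1}\Big|\int\Phi\,\nabla G\,du\Big|+c_\ell\,\sigma\|Dg\|, \tag{14}$$

where

$$c_\ell=1+\ell^{-1}\int_0^\ell|\ell-1-s|e^{s/2}ds=1+\ell^{-1}\{(8-2e^{1/2})e^{(\ell-1)/2}-2\ell-2\}.$$

So far the argument holds for any step length $\ell\geqslant1$. For our value, $c_\ell=1.996\ldots<2$.

By Jensen's inequality, $\mathcal E_{Q^\dagger}(g)\geqslant\theta\int(\nabla G)^2w\,du$. The first term in (14) is thus at most $[\Phi]\{\mathcal E_{Q^\dagger}(g)/\kappa\}^{1/2}$. With (11), this yields

$$|\langle f,g\rangle|\leqslant\alpha_1\mathcal E_{Q^\dagger}(g)^{1/2}+\alpha_2\mathcal E_{Q^*}(g)^{1/2},\qquad\alpha_1=\frac{K^{1/2}+2\sigma}{\kappa^{1/2}},\quad\alpha_2=\frac{8\sigma}{3^{1/2}} .$$

Since $\mathcal E_Q$ is linear in $Q$, the Cauchy–Schwarz inequality and (4) give $W(f,Q_\epsilon)\leqslant\alpha_1^2/(1-\epsilon)+\alpha_2^2/\epsilon$, which is (12). The minimum of this bound over $\epsilon$ is $(\alpha_1+\alpha_2)^2$, and $2\kappa^{-1/2}+8/3^{1/2}<8$. ∎

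Theorems 2·2·1 and 2·3·2 prove (2).

THEOREM 2·3·3. *There are sequences of finite problems with $K/\sigma^2\to\infty$ along which $\inf_Qv(f,Q)/K$ tends to $2$, and others along which it tends to $2/\kappa$.*

*Proof.* First let $\pi_0=\frac12$ and $f(0)=1$, and let $\pi_i=1/(2S)$ and $f(i)=-1$ for $i\geqslant1$. Then $\sigma^2=1$ and $K=\frac12(S-1)$. Take $q_{0i}=q_{i0}=1/S$ and $q_{ii}=1-1/S$ for $i\geqslant1$. The process $f\{X(t)\}$ is a two-state chain which changes sign with probability $1/S$, so $v=S-1=2K$. The first limit follows from (2).

Next let $n=S+1$ be even, and put $L=\sum_{m=1}^n1/m$ and $\pi_i=1/\{L(i+1)\}$. Let $A=\{i\geqslant n/2\}$ and $f=1_A/\pi(A)-1_{\{0\}}/\pi_0$. Then $\sigma^2\leqslant3L$. The partial sums in (1) have modulus at most 1, with equality for $m\leqslant n/2$, so $K\sim L^2$. Also $\langle f,H\rangle\geqslant\log(n/2)\sim L$. By (4) and Lemma 2·2·1, every symmetric $Q$ has $W(f,Q)\geqslant\{\log(n/2)\}^2/\kappa$. The second limit follows from this and (2). ∎

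### 2·4. *The optimum for log-concave densities*

Let $h_0>-\infty$ be the essential infimum of $H$. We now assume that

$$\log V\text{ is concave on }(h_0,\infty). \tag{15}$$

By the Brunn–Minkowski inequality, this holds whenever $E$ is convex and $\pi$ is log-concave.

THEOREM 2·4·1. *Under* (15)*, for every $f$ and every symmetric $Q$,*

$$W(f,Q)^{1/2}\geqslant(K/\kappa)^{1/2}-9\sigma. \tag{16}$$

*Consequently, for $0<\epsilon\leqslant\frac12$,*

$$v(f,Q_\epsilon)\leqslant(1-\epsilon)^{-2}\,v(f,Q)+625\,\sigma^2/\epsilon. \tag{17}$$

*Proof.* We may assume that $W=W(f,Q)$ is finite, so that $K<\infty$ by Theorem 2·2·1. The density $\omega$ is log-concave and $h_0\leqslant H\leqslant T$, so $H\in L^2(\pi)$.

Let $F_1(h)=\int_{H\leqslant h}(1-e^{H-h})f\pi\,d\nu$, which is the expectation of $f(X)1(T\leqslant h)$. Then $F=F_1+F_1'$. On $(h_0,\infty)$ put $\gamma=F_1/\omega$ and $\eta=F_1'/\omega$. Since $\eta$ is the conditional mean of $f(X)$ given $T$, we have $\|\eta\|_\omega\leqslant\sigma$. Writing $A=\|\gamma\|_\omega$ and noting that $K^{1/2}=\|\gamma+\eta\|_\omega$, we obtain

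$$|A-K^{1/2}|\leqslant\sigma,\qquad\int\gamma F\geqslant A(A-\sigma). \tag{18}$$

We next bound $\gamma'$ by the one-dimensional form of Bochner's argument. Let $\Omega$ be the distribution function of $\omega$, and let $\lambda$ be the right derivative of $\log\omega$, which is nonincreasing. Integrating the bound $\omega(t)\leqslant\omega(h)e^{\lambda(h)(t-h)}$ gives

$$\lambda\Omega\leqslant\omega,\qquad-\lambda(1-\Omega)\leqslant\omega. \tag{19}$$

Since $F_1$ vanishes at $h_0$ and at infinity, we also have

$$F_1(h)^2\leqslant\Omega(h)\int_{h_0}^h\eta^2\omega,\qquad F_1(h)^2\leqslant\{1-\Omega(h)\}\int_h^\infty\eta^2\omega. \tag{20}$$

Now $\eta=\gamma'+\lambda\gamma$, so $(\eta^2-\gamma'^2)\omega=\lambda(\gamma^2\omega)'$. For $h_0<h_1<h_2$, integration by parts followed by (19) and (20) gives

$$\int_{h_1}^{h_2}(\eta^2-\gamma'^2)\omega\ \geqslant\ \frac{\lambda F_1^2}{\omega}\bigg|_{h_1}^{h_2}\ \geqslant\ -\int_{h_0}^{h_1}\eta^2\omega-\int_{h_2}^\infty\eta^2\omega .$$

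Thus $\int_{h_1}^{h_2}\gamma'^2\omega\leqslant\sigma^2$.

Let $\hat\gamma$ agree with $\gamma$ on $[h_1,h_2]$ and be extended continuously by a constant on each side. Then $\|\hat\gamma'\|_\omega\leqslant\sigma$. By (19), $\Omega/\omega$ is nondecreasing and $(1-\Omega)/\omega$ is nonincreasing. By (20), therefore, $\gamma(h_1)^2\Omega(h_1)\to0$ as $h_1\downarrow h_0$, and $\gamma(h_2)^2\{1-\Omega(h_2)\}\to0$ as $h_2\to\infty$. Hence $\hat\gamma\to\gamma$ in $L^2(\omega)$.

Apply (4) and Lemma 2·2·1 to $\hat\gamma$, pass to the limit, and use (18). With $c=2+(2/\kappa)^{1/2}$, we find

$$(\kappa W)^{1/2}\geqslant\frac{A(A-\sigma)}{A+c\sigma}\geqslant A-(1+c)\sigma\geqslant K^{1/2}-(2+c)\sigma .$$

As $(2+c)\kappa^{-1/2}<9$, this proves (16).

It follows that

$$(K^{1/2}+2\sigma)^2/\kappa\leqslant(W^{1/2}+12\sigma)^2\leqslant W/(1-\epsilon)+144\sigma^2/\epsilon .$$

Substitution in (12) gives $W(f,Q_\epsilon)\leqslant(1-\epsilon)^{-2}W+310\sigma^2/\epsilon$, and (17) follows from $v=2W-\sigma^2$. ∎

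Inequality (17) is an approximate counterpart, for the proposal, of Peskun's theorem for the acceptance rule. One kernel competes with every symmetric proposal, for every $f$ and at every temperature, with an additive error which does not depend on the dimension.

As an example, let $\pi$ be the standard normal density on $\mathbb R^d$ and let $f=\frac12(|x|^2-d)$. Here $Q^\dagger$ multiplies the radius by $e^{\pm\ell/d}$ and draws a new direction. Direct integration gives $F=-\frac12d\,\omega$, so $K=\frac14d^2$, while $\sigma^2=\frac12d$. Hence

$$\inf_Qv(f,Q)/\sigma^2\sim d/\kappa=(2.071\ldots)\,d\qquad(d\to\infty).$$

In this example the optimum also determines the acceptance rate. Let $\Delta$ be the absolute change in $H$ proposed from stationarity. By symmetry, $\mathcal E_Q(H)$ is the mean of $\Delta^2/(1+e^\Delta)$, and the acceptance rate is the mean of $2/(1+e^\Delta)$. Taking $g=H$ in (4) gives $W\geqslant K/\mathcal E_Q(H)$. Any sequence of symmetric proposals with $v/\sigma^2\sim d/\kappa$ therefore has $\Delta\to\ell$ in probability, and its acceptance rate tends to $2\theta=0.196\ldots$.

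### 2·5. *Barker's method with its best symmetric proposal*

Let $W_B(f,Q)$ denote $\frac12(v+\sigma^2)$ for Barker's method, and put

$$\kappa_B=\max_{r>0}\frac{r^2}{(1+e^r)(1+e^{-r})}=0.4392\ldots,$$

the maximum being attained at $\ell_B=2.3993\ldots$.

THEOREM 2·5·1. *For every $\pi$ and $f$ as in* §2·1*, the infimum over symmetric $Q$ satisfies*

$$\inf_QW_B(f,Q)^{1/2}\leqslant(K/\kappa_B)^{1/2}+13\sigma .$$

*Under* (15)*, every symmetric $Q$ satisfies $W_B(f,Q)^{1/2}\geqslant(K/\kappa_B)^{1/2}-10\sigma$.*

*Proof.* Barker's form $\mathcal E^B_Q$ has the weight $(e^a+e^b)^{-1}$ in place of $e^{-b}$, where $a\leqslant b$. This weight lies between $\frac12e^{-b}$ and $e^{-b}$, and (10) is replaced by

$$(e^a+e^b)^{-1}(b-a)^2\leqslant\kappa_B(e^{-a}+e^{-b}).$$

The remainder estimates in Lemma 2·2·1 are unchanged, so the lemma holds with $\kappa_B$ for $\kappa$. The proof of (16) then gives the lower bound, since $\{4+(2/\kappa_B)^{1/2}\}\kappa_B^{-1/2}<10$.

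For the upper bound, construct $Q^\dagger$ with $\ell=\ell_B$ and $\theta=1/(1+e^{\ell})$. Inequality (14) holds with $c_\ell<2.12$, and Jensen's inequality now gives

$$\mathcal E^B_{Q^\dagger}(g)\geqslant\theta\int\{\nabla G(u)\}^2\Big\{\frac1{w(u)}+\frac{e^{-\ell}}{w(u-\ell)}\Big\}^{-1}du .$$

By (13), $[\Phi(\cdot+\ell)]\leqslant[\Phi]+2e^{\ell/2}\sigma$, so that

$$\{[\Phi]^2+e^{-\ell}[\Phi(\cdot+\ell)]^2\}^{1/2}\leqslant(1+e^{-\ell})^{1/2}(K^{1/2}+4\sigma).$$

Also $\|Dg\|^2\leqslant\frac{32}3\mathcal E^B_{Q^*}(g)$ by (11). The end of the proof of Theorem 2·3·2 therefore applies with $\alpha_1=(K^{1/2}+4\sigma)\kappa_B^{-1/2}$ and $\alpha_2=2.12\,(32/3)^{1/2}\sigma$. Their sum is at most $(K/\kappa_B)^{1/2}+13\sigma$. ∎

For log-concave densities with $K/\sigma^2\to\infty$, the asymptotic variances of the slice sampler, the best Metropolis method and the best Barker method are thus in the limiting proportions

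$$1:\kappa^{-1}:\kappa_B^{-1}\approx1:2.071:2.277 .$$

With a common proposal, Barker's rule can lose a factor 2 to leading order (Peskun, 1973). With separately optimized normal random walks in high dimension it loses a factor of about 1.39 in diffusion speed (Agrawal *et al.*, 2023). When each rule is given its best symmetric proposal, the factor in the present limit is $\kappa/\kappa_B=1.099\ldots$.

The proposals $Q_\epsilon$ require the ranks and the ability to sample on a contour of $\pi$, so in most problems they serve as a standard of comparison rather than as an algorithm. Without (15), we have not determined where the optimum lies between the bounds in (2). The factor $32/3$ and the coefficients of $\sigma$ are not claimed to be best possible.
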